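# Beyond LookAhead: When Non-monotone Indices and Attained Service Help in a Time-Varying Holding Cost Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Time-Varying Holding Cost (TVHC) problem, a job's holding cost depends on its age, meaning its time in system. Consider a preemptive two-class M/M/1 queue where class 1 has a non-decreasing holding cost and class 2 has a constant one. The LookAhead policy is known to be best among index policies whose indices are non-decreasing functions of age.

Such indices are monotone, and they ignore attained service. Both restrictions look harmless, because an optimal policy serves each class in order of arrival and job sizes are memoryless. We show that neither is harmless.

For monotonicity there is a sharp threshold in the service rates. If $\mu_1\ge\mu_2$, LookAhead is optimal among all indices of class and age. For every pair $\mu_1<\mu_2$, a non-monotone index beats it for some arrival rates and costs, and the improvement factor is unbounded when $\mu_2/\mu_1$ may be large. Indices that also use attained service come arbitrarily close to the optimum over all policies. This last result holds in the M/M/1 queue with any number of classes and any polynomially bounded holding costs.

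## 1 Introduction

Many systems rank their waiting jobs by a score. A triage desk scores each patient, and an operating system scores each process. The appeal is that a job's score can be computed without looking at any other job. When delay becomes more costly the longer a job waits, the designer must decide how the score should change over time, and what else it should depend on.

The TVHC problem, introduced by Van Mieghem [3], formalizes this setting. A class $i$ job of age $t$ incurs cost at rate $c_i(t)\ge 0$, and the objective is the time-average total cost. An *index policy* computes a number from each job's own state and serves the job with the largest number.

Gurushankar, Li, Harchol-Balter and Scheller-Wolf [1] gave an exact result for a two-class case. Their LookAhead policy is optimal among policies whose indices are non-decreasing functions of age. This paper asks what is lost by considering only those indices.

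### 1.1 Our question

Class $i$ jobs arrive as a Poisson process of rate $\lambda_i>0$. Their sizes are $\mathrm{Exp}(\mu_i)$ and unknown to the scheduler. Write $\rho_i=\lambda_i/\mu_i$ and assume $\rho=\sum_i\rho_i<1$. There is one server, and preemption is free. All policies are non-anticipating and non-idling, and start afresh in each busy period. Let $\mathrm{OPT}$ be the infimum of the time-average cost over all such policies, including randomized and history-dependent ones.

We use three narrower classes of policies.

- A **stationary policy** chooses a job as a Borel function of the classes and ages of all jobs present.
- An **age index policy** gives a class $i$ job of age $t$ the index $V_i(t)$, where $V_i$ is any Borel function. Ties are broken by a fixed Borel total order on pairs (class, age).
- An **extended index policy** uses an index $V_i(t,a)$, where $a$ is the job's attained service.

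The **two-class problem** is the model of [1]. Put
$$\theta=\mu_1-\lambda_1,\qquad X\sim \mathrm{Exp}(\theta).$$
The cost $c_1$ is non-decreasing with $\mathbb E[c_1(X)]<\infty$, and $c_2>0$ is constant. LookAhead has indices $V_1(t)=\mu_1\mathbb E[c_1(t+X)]$ and $V_2=\mu_2c_2$. We break its ties in favor of class 1, and then of older jobs.

There are plausible reasons to restrict attention to non-decreasing age indices [1, 2]. An optimal policy is first-come-first-serve (FCFS) within each class, and attained service says nothing about an exponential job's remaining size. However, these are facts about the best *policy*. If we take an index policy and force it to be FCFS within a class, the result need not be an index policy. So we ask:

> Can a non-monotone index, or an index that uses attained service, beat LookAhead?

### 1.2 Towards an answer

For non-monotone indices, the answer depends on which class has the smaller jobs.

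**Theorem 1.1.** *In the two-class problem with $\mu_1\ge\mu_2$, LookAhead is optimal among all age index policies.*

A *deadline cost* is a cost of the form $c_1(t)=w\,\mathbf 1\{t\ge d\}$.

**Theorem 1.2.**

*(a) Let $\mu_1<\mu_2$ and $0<\lambda_2<\mu_2-\mu_1$. For every sufficiently small $\lambda_1$, there is a deadline cost for which an age index policy has strictly lower cost than LookAhead.*

*(b) For every $C$, there is a two-class problem with a deadline cost, and an age index policy $\pi$, such that $\mathrm{Cost}(\mathrm{LookAhead})>C\cdot\mathrm{Cost}(\pi)$.*

*In both parts, the better policy has a constant class 2 index.*

By [1, Theorem 1.1], these policies beat every non-decreasing index policy. The instances have light class 1 traffic and a distant deadline with a large penalty. In part (b), the ratio $\mu_2/\mu_1$ is also large.

Attained service has a more drastic effect.

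**Theorem 1.3.** *Consider any finite number of classes, with non-negative Borel holding costs bounded by a polynomial. For every $\varepsilon>0$, some extended index policy has cost at most $\mathrm{OPT}+\varepsilon$.*

Our contributions are therefore as follows.

1. We remove the monotonicity restriction from the theorem of [1] for exactly those service rates where it can always be removed.
2. We show that the gap between LookAhead and the true optimum is unbounded. The size of this gap was left open in [1].
3. We show that extended index policies have no such gap. This is an existence result. The indices we construct are impractical, and they do not help to compute the optimum.

## 2 Related Work

We discuss index policies for TVHC (Section 2.1), priorities based on age (Section 2.2) or attained service (Section 2.3), and signalling in decentralized control (Section 2.4).

### 2.1 Index policies for TVHC

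The generalized $c\mu$ rule uses the index $\mu_ic_i(t)$ and is asymptotically optimal in the heavy-traffic diffusion limit [3]. Li et al. [2] derived the LookAhead index as a Whittle index, and [1] proved its optimality among non-decreasing indices for the two-class problem.

These two papers are the closest to ours. Both describe a class by the age of its oldest job, which requires FCFS service within the class. That description is unavailable for non-monotone indices. We are not aware of an earlier comparison between LookAhead and either larger class of indices.

### 2.2 Priorities based on age

Priorities that grow linearly with age go back to Kleinrock [4]. Stanford, Taylor and Ziedins [5] analyze them by showing that the priorities of the waiting jobs are conditionally Poisson. Our Lemma 3.1 extends that idea to arbitrary rankings, with a Borel set in place of an interval.

We also use the conservation law [6], level crossing [7], and a decomposition of Fuhrmann–Cooper type [8]. With a distant deadline, the cost depends on the leading constant of the response time tail. That constant is the objective in work on strong tail optimality, such as [9].

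### 2.3 Priorities based on attained service

The SOAP framework [10] covers indices that depend on attained service but not on time in system. We borrow its way of encoding checkpoints: a job has top priority between two checkpoints and competes normally at each one.

### 2.4 Signalling through actions

In decentralized control, agents can pass information through the low-order digits of their actions at negligible cost [11, 12]. The proof of Theorem 1.3 follows this principle, with jobs as the agents. It also uses coprime periods to let unsynchronized agents meet, as in wireless neighbor discovery [13]. Our difficulty is that a job has no memory other than its age and attained service.

## 3 LookAhead Is Optimal When $\mu_1\ge\mu_2$

This section proves Theorem 1.1. Section 3.1 reduces the objective to class 1. Section 3.2 views an age index policy as a search through possible arrival times. Section 3.3 derives two constraints on the unsearched set, and Section 3.4 optimizes subject to them.

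### 3.1 Reducing the objective to class 1

This subsection holds for all service rates. Let $T_i$ be the steady-state response time of class $i$. The conservation law [6] states that
$$\rho_1\mathbb E[T_1]+\rho_2\mathbb E[T_2]=\overline W:=\frac{\lambda_1/\mu_1^2+\lambda_2/\mu_2^2}{1-\rho}.$$
Put $c(t)=\mu_1c_1(t)-\mu_2c_2$. Eliminating $\mathbb E[T_2]$, as in [1, Lemma 3.5], gives
$$\mathrm{Cost}=\mu_2c_2\overline W+\rho_1J,\qquad J:=\int_0^\infty c(t)\,\mathbb P[T_1>t]\,dt. \tag{1}$$

The policy $\mathrm{Overtake}(\alpha)$ is FCFS within each class, and prefers class 1 exactly when some class 1 job has age at least $\alpha$. LookAhead is $\mathrm{Overtake}(\alpha^*)$, where
$$\alpha^*=\inf\{t\ge0:\mathbb E[c(t+X)]\ge0\}\in[0,\infty].$$

Let $T^{\rm low}$ be the class 1 response time when class 2 has strict preemptive priority and class 1 is FCFS. Let $G(t)=\mathbb P[T^{\rm low}>t]$. By [1, Lemma 3.3], the tail of $T_1$ under $\mathrm{Overtake}(\alpha)$ is $G(t)$ for $t\le\alpha$, and $G(\alpha)e^{-\theta(t-\alpha)}$ for $t>\alpha$. Hence
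$$J(\mathrm{LookAhead})=\int_0^{\alpha^*}c(t)G(t)\,dt+\frac{G(\alpha^*)}{\theta}\,\mathbb E[c(\alpha^*+X)], \tag{2}$$
where the last term is absent if $\alpha^*=\infty$.

### 3.2 An index policy as a search

Assume $\mu_1\ge\mu_2$, fix an age index policy, and start empty at time 0.

Regard a class 1 job as one $\mathrm{Exp}(\mu_1)$ *phase*. Regard a class 2 job as a geometric number of such phases, with mean $\mu_1/\mu_2$. This is the only use of $\mu_1\ge\mu_2$. Generate service by a Poisson clock of rate $\mu_1$, each *ring* of which ends one phase of the job in service. The total number $Z(t)$ of phases present is then the same under every policy.

Reveal in advance all rings, class 2 arrival times and class 2 phase counts. We reveal class 1 gradually. Let $U(t)\subseteq[0,t]$ be the set of times not yet inspected for class 1 arrivals. At each ring, perform the following search.

1. Let $E$ be the set of uninspected past times $x$ such that a class 1 job that arrived at $x$ would outrank every class 2 job present.
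2. Inspect $E$ from the highest rank downwards.
3. Stop at the first class 1 arrival found, and call the ring a *hit*. If there is none, stop when $E$ is exhausted.

At a hit, the job found is the job in service, so it leaves. At any other ring, a class 2 phase ends, unless the system is empty. Let $\mathcal F_t$ be generated by the advance information and the outcomes of the searches up to time $t$. We write $|\cdot|$ for Lebesgue measure.

**Lemma 3.1.** *Given $\mathcal F_t$, the arrival times of the class 1 jobs that have not left by time $t$ form a Poisson process of rate $\lambda_1$ on $U(t)\cup(t,\infty)$. Given the information before a search, that search inspects measure $\min(I,|E|)$, where $I\sim\mathrm{Exp}(\lambda_1)$. It is a hit exactly when $I<|E|$.*

*Proof.* We use induction over rings. The class 2 jobs present are determined by the advance information and the earlier hits. So $E$ and its ranking are known before the search.

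For $x\in E$, let $r(x)$ be the measure of the points of $E$ ranked above $x$. Suppose $|E|>0$ and take $x$ uniform in $E$. The $n$th moment of $r(x)/|E|$ is the probability that $x$ ranks last among $n+1$ independent uniform points, which is $1/(n+1)$. Thus $r(x)$ is uniform on $[0,|E|]$.

It follows that the values $r(x)$ of the arrivals in $E$, marked by $x$, form a marked Poisson process of rate $\lambda_1$ on $[0,|E|]$. This process is independent of the uninspected arrivals outside $E$. The search reveals it up to its first point. The strong Markov property gives both claims. ∎

Let $M(t)=|U(t)|$. This process grows at rate 1 and drops at rings. A ring that finds the system empty sets $M(t)=0$. Such rings are regeneration points. The cycle length has a density, and it has finite mean because $Z$ is a stable queue. Let $M$ have the limiting distribution of $M(t)$, and put $F(t)=\mathbb P[M>t]$.

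**Lemma 3.2.** *We have $\mathbb E[M]=\mathbb E[T_1]<\infty$ and $J\ge\int_0^\infty c(t)F(t)\,dt$.*

*Proof.* By renewal-reward, $\lambda_1J$ is the time average of the sum of $c(\text{age})$ over the class 1 jobs present. By Lemma 3.1, the conditional mean of that sum given $\mathcal F_t$ is
$$\lambda_1\int_{U(t)}c(t-x)\,dx\ \ge\ \lambda_1\int_0^{M(t)}c(s)\,ds.$$
The inequality holds because $c$ is non-decreasing. The event that $t$ lies in the first cycle belongs to $\mathcal F_t$, so we may integrate over that cycle and divide by its mean length.

The same calculation with $c$ replaced by 1 is an equality, and gives $\mathbb E[M]=\mathbb E[T_1]$. Since $c$ is bounded below, this also shows that all negative parts above are finite. ∎

### 3.3 Characterizing the uninspected measure

Our first constraint comes from work conservation.

**Lemma 3.3.** *$F(y)\le G(y)$ for all $y\ge0$.*

*Proof.* Let $z(t)=t-M(t)$ be the total measure inspected by time $t$. It equals $t$ at regeneration points, so it tends to infinity.

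Fix $s$. Each later search advances $z$ by a fresh exponential amount, truncated at a limit known beforehand. By memorylessness, given $\mathcal F_s$, the values of $z$ at later hits form a Poisson process of rate $\lambda_1$ on $(z(s),\infty)$. Let $K$ count these values in $(z(s),s]$. Given $\mathcal F_s$, the variable $K$ is Poisson with mean $\lambda_1M(s)$. By Lemma 3.1, so is the number $N(s)$ of class 1 jobs present at time $s$.

Suppose $M(s+y)>y$, that is, $z(s+y)<s$. Then no ring in $(s,s+y]$ finds the system empty, and at most $K$ of these rings are hits. So for every $u\in(s,s+y]$,
$$\#\{\text{rings in }(s,u]\}\le K+\#\{\text{class 2 phases present at }s\text{ or arriving in }(s,u]\}.$$
Everything here except $K$ is $\mathcal F_s$-measurable. Replacing $K$ by $N(s)$ therefore preserves the probability that all these inequalities hold. They become
$$\#\{\text{rings in }(s,u]\}\le Z(s)+\#\{\text{class 2 phases arriving in }(s,u]\},\qquad s<u\le s+y.$$
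This is exactly the event that an extra class 1 job arriving at $s$ is still present at $s+y$ when class 2 has strict priority. As $s\to\infty$, its probability tends to $G(y)$, because Poisson arrivals see time averages (PASTA). ∎

Our second constraint holds because a search stops at the first job it finds.

**Lemma 3.4.** *$F(0)=1$, and $e^{\theta t}F(t)$ is non-decreasing.*

*Proof.* Since $M(t)$ has slope 1 between rings, $M$ has a density $g$. The value $g(x)$ is the long-run rate of upcrossings of $x$, which equals the rate of downcrossings.

By Lemma 3.1, a ring that finds $M(t)=m>x$ causes a downcrossing with probability at most $e^{-\lambda_1(m-x)}$. The process $M(t)$ does not depend on future rings, so rings see time averages. Hence
$$g(x)\le D(x):=\mu_1\,\mathbb E\big[e^{-\lambda_1(M-x)};\,M>x\big].$$
Integrating over $x>y$ gives
$$F(y)\le\frac{\mu_1F(y)-D(y)}{\lambda_1}.$$
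Therefore $g(y)\le D(y)\le\theta F(y)$, which proves the lemma. ∎

### 3.4 Solving the optimization problem

*Proof of Theorem 1.1.* By (1) and Lemma 3.2, it suffices to show that $\int_0^\infty cF$ is at least the right side of (2).

For $t<\alpha^*$ we have $c(t)\le\mathbb E[c(t+X)]<0$. Lemma 3.3 then gives
$$\int_0^{\alpha^*}cF\ge\int_0^{\alpha^*}cG.$$
This finishes the case $\alpha^*=\infty$.

Otherwise, apply Chebyshev's association inequality to the non-decreasing functions $c(t)$ and $e^{\theta t}F(t)$, evaluated at $\alpha^*+X$. It yields
$$\int_{\alpha^*}^\infty cF\ \ge\ \mathbb E[c(\alpha^*+X)]\int_{\alpha^*}^\infty F.$$
If $\alpha^*>0$, then $\mathbb E[c(\alpha^*+X)]=0$, because $t\mapsto\mathbb E[c(t+X)]$ is continuous. If $\alpha^*=0$, then $\mathbb E[c(X)]\ge0$, and Lemma 3.4 gives $\int_0^\infty F\ge1/\theta=G(0)/\theta$. In both cases the right side is at least the last term of (2). ∎

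## 4 Beating LookAhead When $\mu_1<\mu_2$

Section 4.1 defines our policies, and Section 4.2 computes their cost when the deadline is distant and class 1 traffic is light. These two subsections hold for all service rates. Sections 4.3 and 4.4 prove Theorem 1.2, and Section 4.5 gives intuition.

Choose the time unit so that $\mu_1=1$. Write $\lambda=\lambda_1$, so that $\theta=1-\lambda$. For $0<\alpha<d$, we use the costs
$$c_1(t)=e^{\theta(d-\alpha)}\mathbf 1\{t\ge d\},\qquad c_2=1/\mu_2. \tag{3}$$
For $t\le d$ we have $\mathbb E[c_1(t+X)]=e^{\theta(t-\alpha)}$. So LookAhead is $\mathrm{Overtake}(\alpha)$ for every $d$ and $\lambda$. Equation (1) becomes
$$\mathrm{Cost}=\overline W+\lambda J,\qquad J=e^{\theta(d-\alpha)}\,\mathbb E[(T_1-d)^+]-\mathbb E[T_1]. \tag{4}$$

### 4.1 Policy class: Yield

**Definition 4.1.** For a bounded Borel set $L$ of ages, $\mathrm{Yield}(L)$ is the age index policy with
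$$V_2=0,\qquad V_1(t)=\begin{cases}-1/(1+t),&t\in L,\\ 1+t,&t\notin L.\end{cases}$$

Thus a class 1 job yields to class 2 exactly when its age lies in $L$. In particular, $\mathrm{Overtake}(\alpha)=\mathrm{Yield}([0,\alpha))$.

Call a stationary policy **$\beta$-guarded** if it serves the oldest class 1 job whenever that job has age at least $\beta$. If $L\subseteq[0,\beta)$, then $\mathrm{Yield}(L)$ is $\beta$-guarded.

### 4.2 Characterizing the cost of a distant deadline

In steady state, let $N$ be the number of class 1 jobs present. Let $\mathcal I$ be the event that no class 1 job is in service.

**Lemma 4.2.** *For a fixed $\beta$-guarded policy,*
$$J_\infty:=\lim_{d\to\infty}J=\frac{e^{-\theta\alpha}}{\theta^2}\,\mathbb E[\lambda^{-N};\mathcal I]-\frac1\theta-\frac{\mathbb E[N;\mathcal I]}{\lambda\theta}.$$

*Proof.* Balancing transitions of $N$ between $n-1$ and $n$ gives
$$\lambda\,\mathbb P[N=n-1]=\mathbb P[N=n]-\mathbb P[N=n,\mathcal I],\qquad n\ge0.$$
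Hence $\mathbb P[\mathcal I]=\theta$ and
$$\mathbb E[z^N]=\mathbb E[z^N\mid\mathcal I]\,\frac{\theta}{1-\lambda z}. \tag{5}$$
By Little's law, $\mathbb E[T_1]=1/\theta+\mathbb E[N\mid\mathcal I]/\lambda$.

Tag a class 1 job arriving at time 0. Let $W$ be the class 1 work present just after its arrival. By PASTA and memorylessness, $W$ is a sum of $N+1$ independent $\mathrm{Exp}(1)$ variables. By (5), $W$ is distributed as an independent sum $Y+X$. Here $Y$ is a sum of $\mathrm{Exp}(1)$ variables whose number has the law of $N$ given $\mathcal I$. Therefore, as $t\to\infty$,
$$e^{\theta t}\,\mathbb P[W>t]=\mathbb E\big[\min(e^{\theta t},e^{\theta Y})\big]\longrightarrow\mathbb E[e^{\theta Y}]=\mathbb E[\lambda^{-N}\mid\mathcal I].$$
The limit is finite. Indeed, on $\mathcal I$ every class 1 job is younger than $\beta$, so $N$ is bounded by a Poisson variable.

We now compare $T_1$ with $W$. If some class 1 job has age at least $\beta$ at every moment of the tagged job's stay, then $T_1=W$. Otherwise, every class 1 job that arrived before $-\beta$ has left by time $\beta$. In that case both $W$ and $T_1$ are at most $\beta+Y'$, where $Y'$ is the total size of the class 1 jobs arriving in $[-\beta,0]$.

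Since $\mathbb E[e^{sY'}]<\infty$ for all $s<1$, and $\theta<1$, we obtain
$$\big|\mathbb P[T_1>t]-\mathbb P[W>t]\big|\le\mathbb P[\beta+Y'>t]=o(e^{-\theta t}).$$
So $e^{\theta d}\,\mathbb E[(T_1-d)^+]\to\mathbb E[\lambda^{-N}\mid\mathcal I]/\theta$. Substituting in (4) proves the lemma. ∎

To let $\lambda\to0$, consider a system with stationary class 2 traffic whose only class 1 arrivals are at times $-t_1,\dots,-t_n$. Let $p(t_1,\dots,t_n)$ be the probability that, at time 0, all $n$ of these jobs are present and none is in service. Define
$$P_0=1,\qquad P_n=\int_{[0,\beta)^n}p(t_1,\dots,t_n)\,dt_1\cdots dt_n.$$
Note that $1+P_1$ is the mean response time of a lone class 1 job.

**Lemma 4.3.** *Fix $\alpha$, $\beta$ and $\rho_2$. As $\lambda\to0$, we have $J_\infty=J_0+O(\lambda)$, where*
$$J_0:=e^{-\alpha}\sum_{n\ge0}\frac{P_n}{n!}-1-P_1. \tag{6}$$
*The error bound is uniform over $\beta$-guarded policies and over $\mu_2$ bounded away from zero.*

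*Proof.* Condition on the class 1 arrivals in $(-\beta,0]$. For any non-negative function $\varphi$,
$$\mathbb E[\varphi(N);\mathcal I]=e^{-\lambda\beta}\sum_{n\ge0}\frac{\lambda^n}{n!}\int_{[0,\beta)^n}\mathbb E[\varphi(N);\mathcal I\mid t_1,\dots,t_n]\,dt_1\cdots dt_n. \tag{7}$$

Deleting all earlier class 1 arrivals changes the state at time $-\beta$ only if the busy period then in progress already contains a class 1 arrival. The mean remaining busy period after such an arrival is $(\overline W+1)/(1-\rho)$. So this event has probability at most $\lambda(\overline W+1)/(1-\rho)=O(\lambda)$. It is independent of the later arrivals. Thus
$$\mathbb P[N=n,\mathcal I\mid t_1,\dots,t_n]=p(t_1,\dots,t_n)+O(\lambda),$$
uniformly in $n$ and the $t_i$.

On $\mathcal I$ we have $N\le n$. So $\lambda^{n-N}\mathbf 1_{\mathcal I}$ is within $\lambda$ of $\mathbf 1\{N=n,\mathcal I\}$. By (7),
$$\mathbb E[\lambda^{-N};\mathcal I]=\sum_{n\ge 0}P_n/n!+O(\lambda).$$
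For $\varphi(N)=N$, the terms of (7) with $n\ge2$ total $O(\lambda^2)$. Hence $\mathbb E[N;\mathcal I]=\lambda P_1+O(\lambda^2)$. Now apply Lemma 4.2. ∎

### 4.3 Proving a strict improvement

*Proof of Theorem 1.2(a).* Put $\gamma=\mu_2-\lambda_2-1$, which is positive by assumption. For small $h>0$, set $\alpha=h+\gamma h^2$. We compare $\mathrm{Yield}([h,2h))$ with LookAhead, which is $\mathrm{Yield}([0,\alpha))$. Both are $2h$-guarded.

Consider any $L\subseteq[0,2h)$. Then $p(t_1,\dots,t_n)=0$ unless every $t_i\in L$. If every $t_i\in L$, then $p$ is the probability that no class 1 job has left and class 2 is present at time 0.

Let $t=\max_it_i$. Let $H\subseteq[-t,0]$ be the set of times at which at least one of the $n$ jobs has arrived and has age outside $L$. Two or more class 2 arrivals or completions of either class occur in $[-t,0]$ with probability $O(h^2)$, uniformly in $n$.

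At time $-t$, class 2 is present with probability $\rho_2$, and has exactly one job with probability $\rho_2(1-\rho_2)$. Three single events affect $p$ to first order:

- a class 2 arrival when class 2 is empty;
- completion of the only class 2 job, at a time outside $H$;
- a class 1 completion while class 2 is present, at a time in $H$.

Using $\lambda_2=\rho_2\mu_2$, we get
$$\begin{aligned}p&=\rho_2+(1-\rho_2)\lambda_2t-\rho_2(1-\rho_2)\mu_2(t-|H|)-\rho_2|H|+O(h^2)\\&=\rho_2(1+\gamma|H|)+O(h^2).\end{aligned}\tag{8}$$

For LookAhead, $H$ is empty. For $L=[h,2h)$, we have $|H|=h$ when $n=1$. When $n=2$, we have $|H|=h+|t_1-t_2|$, whose average over $L^2$ is $4h/3$. Integrating (8) gives:

| | $\mathrm{Yield}([h,2h))$ | LookAhead | Error in each |
|---|---|---|---|
| $P_1$ | $\rho_2(h+\gamma h^2)$ | $\rho_2(h+\gamma h^2)$ | $O(h^3)$ |
| $P_2$ | $\rho_2(h^2+\tfrac43\gamma h^3)$ | $\rho_2(h^2+2\gamma h^3)$ | $O(h^4)$ |
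| $P_3$ | $\rho_2h^3$ | $\rho_2h^3$ | $O(h^4)$ |

Since $P_n\le(2h)^n$, the terms of (6) with $n\ge4$ total $O(h^4)$. The coefficient of $P_1$ in (6) is $e^{-\alpha}-1=O(h)$. Therefore
$$J_0(\mathrm{Yield}([h,2h)))-J_0(\mathrm{LookAhead})=-\tfrac13\rho_2\gamma h^3+O(h^4).$$

Fix $h$ so that this is negative. By Lemma 4.3, the difference in $J_\infty$ is negative for all small $\lambda$. By Lemma 4.2, the difference in $J$ is then negative for all large $d$. ∎

### 4.4 Proving an unbounded improvement

*Proof of Theorem 1.2(b).* Fix $\alpha$. Take $\rho_2=1/3$ and $\mu_2=\lambda^{-2}$, so that $\overline W/\lambda\to3/2$ as $\lambda\to0$.

**The cost of LookAhead.** By (2), $J=-\mathbb E[\min(T^{\rm low},\alpha)]$. The conservation law gives $\overline W\ge\lambda\mathbb E[T^{\rm low}]$.

Let $S\sim\mathrm{Exp}(1)$ be the size of a class 1 job. Its response time $T^{\rm low}$ is a class 2 busy period started by at least $S$ work. So $\mathbb E[T^{\rm low}\mid S]\ge3S/2$. By (4) and Jensen's inequality,
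$$\frac{\mathrm{Cost}(\mathrm{LookAhead})}{\lambda}\ \ge\ \mathbb E[(T^{\rm low}-\alpha)^+]\ \ge\ \tfrac32e^{-2\alpha/3}. \tag{9}$$

**The competing policy.** For $h,\beta>0$, use $\mathrm{Yield}(L)$ with
$$L=\{t\in[0,\beta):\ t\bmod 3h\in[2h,3h)\}.$$
Put $\ell(t)=|L\cap[0,t]|$. Then $t/3-h\le\ell(t)\le t/3$ for $t\le\beta$. We bound the two parts of (6) in turn.

Suppose the oldest of $n$ class 1 jobs has age $t$. If none has left, class 1 has been served for at least $t-\ell(t)$ time without a completion. Thus $p\le e^{-(t-\ell(t))}$. Also, $p=0$ unless all $n$ ages lie in $L$. Integrating over the $n-1$ younger ages and summing over $n$ gives
$$\sum_{n\ge0}\frac{P_n}{n!}\le1+\int_Le^{-(t-\ell(t))}e^{\ell(t)}\,dt\le1+\int_Le^{-\ell(t)}\,dt\le2. \tag{10}$$

Next consider a lone class 1 job. Let $A(s)$ be the class 2 work arriving during its first $s$ time units, and put
$$\xi=\sup_{0\le s\le\beta}\big(s/3-A(s)\big).$$
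If the job is served at an age $s\in L$, class 2 is empty. All of $A(s)$ has then been served at ages in $L\cap[0,s]$, leaving at most $\ell(s)-A(s)\le\xi$ of that time for the job. So by any age $t\le\beta$, it has received at most
$$t-\ell(t)+\xi\le 2t/3+h+\xi$$
service.

The process $A(s)-s/3$ is a martingale, with variance $2\beta/(3\mu_2)$ at $s=\beta$. By Doob's inequality, $\xi\to0$ in probability as $\lambda\to0$. The job's size is independent of $\xi$, so
$$\liminf_{\lambda\to0}\,(1+P_1)\ge\int_0^\beta e^{-2t/3-h}\,dt=\tfrac32e^{-h}\big(1-e^{-2\beta/3}\big). \tag{11}$$

**The comparison.** Choose $h$ small and $\beta$ large, so that the right side of (11) exceeds $3/2-e^{-\alpha}$. Combining (4), (10), (11) and the uniform bound in Lemma 4.3 gives
$$\limsup_{\lambda\to0}\ \lim_{d\to\infty}\frac{\mathrm{Cost}(\mathrm{Yield}(L))}{\lambda}<3e^{-\alpha}.$$
By (9), the cost ratio exceeds $\frac12e^{\alpha/3}$ for small $\lambda$ and then large $d$. Since $\alpha$ is arbitrary, the ratio is unbounded. ∎

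### 4.5 An intuitive interpretation of the threshold

In these instances, deadlines are missed mainly after bursts of class 1 arrivals. A good scheduler would serve a crowd of class 1 jobs early and let a lone job wait.

The periodic policy of Section 4.4 achieves this without counting. A lone job takes the server, and then yields just long enough for class 2 to catch up. In a crowd, the jobs rarely all yield at once, so class 1 keeps the server.

This mechanism needs the class 2 backlog to respond before the class 1 job finishes. Equation (8) shows the competition between these two effects through the sign of $\gamma$. When $\mu_1\ge\mu_2$, Section 3.2 shows why no such mechanism can work: whenever a class 1 job takes a ring from class 2, it leaves at that same ring.

## 5 Approaching the True Optimum Using Attained Service

We now allow any number of classes. Section 5.1 defines our extended index policies. Section 5.2 shows that they can carry out any rule for choosing among finitely many types of job. Section 5.3 deduces Theorem 1.3.

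### 5.1 Policy class: Sliced

A **sliced policy** assigns each job a *type* $p\in\{1,\dots,R\}$, determined by its class and by which of finitely many intervals contains its age. The policy has a *tick* length $\delta>0$. Each type has an integer *slice length* $n_p\ge1$ and a bounded *bid function* $b_p:\mathbb Z\to\mathbb R$.

A type $p$ job with age $t$ and attained service $a$ has index
$$\begin{cases}b_p(\lfloor t/\delta\rfloor),&a\in n_p\delta\,\mathbb Z,\\ b_{\max},&\text{otherwise},\end{cases}$$
where $b_{\max}$ exceeds every bid. Ties are broken FCFS.

As with checkpoints in [10], a job that wins the bidding is served until its next checkpoint. Type changes can leave several jobs between checkpoints, and these finish their slices in FCFS order. There are finitely many switches in bounded time, so the schedule is well defined.

### 5.2 Making the jobs agree on a winner

The following lemma is deterministic. The idea is that slices of different types advance different residues of every job's age. One job can therefore learn which types are present, and then give way to the right one.

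**Lemma 5.1.** *Let $f$ choose an element $f(S)\in S$ from every nonempty $S\subseteq\{1,\dots,R\}$, and let $\varepsilon>0$. There exist slice lengths $n_p$, bounded bid functions $b_p$, and a constant $K$ with the following property.*

*Take any nonempty $S$ and any initial integer clocks $(u_p)_{p\in S}$, each advancing by one per tick. Repeatedly serve the type $p\in S$ with the largest $b_p(u_p)$ for $n_p$ ticks, breaking ties arbitrarily. Then, for every $n$, at most $\varepsilon n+K$ of the first $n$ ticks go to types other than $f(S)$.*

*Proof.* **Slice lengths.** Fix an integer $m\ge\max(3,10R^2/\varepsilon)$. Choose distinct primes $m_p$ for $p\le R$, and $m_{pq}$ for $q<p\le R$, all at least $m$. Put $D_p=m_p\prod_{q<p}m_{pq}$.

By the Chinese remainder theorem, we can choose $n_R,n_{R-1},\dots,n_1$ in turn so that
$$n_p\equiv1\pmod{D_p},\qquad n_p\equiv0\pmod{D_q}\ \ (q\ne p),\qquad n_q\ge mD_pn_p\ \ (q<p). \tag{12}$$
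Thus a slice of type $p$ advances every clock by 1 modulo $D_p$, and by 0 modulo every other $D_q$.

**Bids.** Let $Q$ be a large integer, chosen at the end. For type $p$ with clock $u$, put $v=u+\lfloor u/Q\rfloor$. The slow drift in $v$ will ensure that unlucky initial clocks matter only rarely. Make the following definitions.

- Type $p$ *calls* a type $r>p$ if $v\equiv0\pmod{m_{rp}}$.
- Its *counter* for $q<p$ is $v\bmod m_q$.
- Its *roll* $\widehat S$ consists of $p$ and all $q<p$ whose counter is 0 or 1.
- It *addresses* $q<p$ if $q$ is the only type below $p$ with $u\not\equiv0\pmod{m_{pq}}$.
- It is *open* if it addresses some $q$ and either (i) $q\notin\widehat S$, or (ii) $q=f(\widehat S)$ and its counter for $q$ equals $u\bmod m_p$.

If $p$ calls any type, its bid is $3r+1$, where $r$ is the largest type it calls. Otherwise its bid is $3p$ if it is open, and $3p+2$ if it is not.

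**Bad ticks.** Now let $r=\max S$ be the *leader*, and call the other members of $S$ *followers*. Write $u_p^0$ for the initial clocks and $k_p=\lfloor u_p/Q\rfloor$. Call a tick *bad* if one of the following holds:

- (A) $u_p^0+k_p\equiv0\pmod{m_{qp}}$ for some $p\in S$ and $q>r$;
- (B) $u_r^0+k_r\equiv0$ or $1\pmod{m_q}$ for some $q<r$ with $q\notin S$;
- (C) $u_q^0-u_r^0+k_q\equiv0\pmod{m_{rq}}$ for some follower $q$.

There are at most $4R^2$ congruences here. Each holds on at most $n/m+Q$ of the first $n$ ticks.

A *stretch* is a maximal run of ticks on which all $k_p$, $p\in S$, are constant. The first $n$ ticks meet at most $R(n/Q+2)$ stretches. Either all ticks of a stretch are bad, or none is. We now study the decisions in a stretch with no bad ticks.

**Who wins a decision.** Absent types are never served. So at decision moments, every clock has its initial residue modulo $D_q$ for each $q\notin S$.

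Since (A) fails, nobody calls a type above $r$. The leader therefore bids $3r$ if it is open and $3r+2$ otherwise. A follower bids $3r+1$ if it calls $r$, and at most $3r-1$ otherwise. Since (B) fails, the leader's roll contains no absent type.

Since (C) fails, follower $q$ calls $r$ exactly when $u_r\equiv s_q\pmod{m_{rq}}$, for a fixed nonzero residue $s_q$. Call $u_r\bmod D_r$ the *position*. Call a position a *door of $q$* if
$$u_r\equiv s_q\pmod{m_{rq}},\qquad u_r\equiv0\pmod{m_{rq'}}\quad\text{for all other }q'<r.$$
Each follower has $m_r$ doors, one for each residue modulo $m_r$.

When the leader addresses a type, no other follower calls it. Hence follower $q$ wins exactly when the position is a door of $q$ and the leader is open. In every other case, the leader wins.

**Settling.** From here on, counters and rolls are the leader's. By (12), a leader slice advances the position by one and changes no counter. A slice of follower $q$ advances the counter for $q$ by one, and changes neither the position nor any other counter.

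At a door of $q$, the leader is open unless that counter is 0 or 1. It is closed for at least one of these two values, because $u_r\bmod m_r$ stays fixed. So $q$ takes at most $m_q$ slices there, and the leader leaves the door with $q\in\widehat S$.

After $D_r$ leader slices, every door has been left at least once. The counter for $q$ changes only at doors of $q$. So from then on, $\widehat S=S$ whenever the leader reaches a new position. The number of ticks needed to reach this stage is bounded independently of $Q$.

**After settling.** At a door of $q\ne f(S)$, the leader is closed on arrival, so $q$ is not served. If $f(S)=r$, every tick therefore goes to $f(S)$.

Suppose instead that $f(S)=q$ is a follower. In each round of $D_r$ positions, $q$ is served at least once. If it were not, its counter would keep a value $j\in\{0,1\}$, and the leader would be open at the door of $q$ with $u_r\equiv j\pmod{m_r}$. The leader uses $D_rn_r\le n_q/m$ ticks per round, which is at most a fraction $1/m$ of the round.

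**Counting.** Let $K_1$ bound the ticks used in settling, plus the leader's ticks in one incomplete round, over all $S$. It does not depend on $Q$. Among the first $n$ ticks, the number not given to $f(S)$ is at most
$$4R^2(n/m+Q)+n/m+K_1R(n/Q+2).$$
Choosing $Q\ge2K_1R/\varepsilon$ proves the lemma. ∎

### 5.3 Imitating an arbitrary stationary policy

Generate completions by a Poisson clock of rate $\nu=\max_i\mu_i$, whose rings carry independent marks uniform on $[0,1]$. At a ring, a class $i$ job in service leaves if the mark is at most $\mu_i/\nu$. We couple policies by giving them the same arrivals, rings and marks.

**Proposition 5.2.** *For every stationary policy $\pi$ and every $\varepsilon>0$, there is a sliced policy such that, with probability at least $1-\varepsilon$, every job in a busy period leaves at the same time under both policies.*

*Proof.* Let the busy period start at time 0. Choose an integer $B$ such that it ends before $B$ with probability at least $1-\varepsilon/2$. Let $A$ be the number of arrivals in $[0,B)$, and let $\varepsilon'>0$.

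**Discretizing $\pi$.** A state is the list of pairs (class, age) of the jobs present, oldest first. The policy $\pi$ selects a position in this list. For a Borel set $\Gamma$ of nonempty states, define
$$\mathfrak m(\Gamma)=\mathbb E\int_0^B\#\{\text{sets of jobs that arrived in }[0,t]\text{ whose list at time }t\text{ lies in }\Gamma\}\,dt.$$
This is a finite measure, because $\mathbb E[2^A]<\infty$. Under any policy, the expected time spent in $\Gamma$ before $B$ is at most $\mathfrak m(\Gamma)$.

For $\eta=2^{-j}$, give a class $i$ job of age $t<B$ the type $(i,\lfloor t/\eta\rfloor)$. Give older jobs any fixed type. As $j$ grows, the partitions of states by their lists of types refine. They generate the Borel sets of states with all ages below $B$.

In each cell, let $\pi_j$ take the value of $\pi$ that has the largest $\mathfrak m$-measure. By martingale convergence, $\mathfrak m(\pi_j\ne\pi)\to0$. Let $\mathcal C$ be the event that two arrivals in $[0,B)$ lie within $\eta$ of each other. Fix $j$ so that
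$$\mathfrak m(\pi_j\ne\pi)\le\varepsilon',\qquad\mathbb P[\mathcal C]\le\varepsilon'.$$

Outside $\mathcal C$, the jobs present before time $B$ lie in distinct age intervals. Their set of types then determines their list of types. On such sets, $\pi_j$ defines a choice function $f$, which we extend arbitrarily to other sets. Apply Lemma 5.1 to $f$ and $\varepsilon'$, and use the resulting sliced policy with tick length $\delta$.

**Bounding the disagreement.** Arrivals, departures and type changes divide $[0,B)$ into at most $A(B/\eta+2)$ intervals. Let $n_{\max}$ be the largest slice length. Within $An_{\max}\delta$ time of the start of an interval, either the interval has ended or every job has reached a checkpoint.

Outside $\mathcal C$, the schedule for the rest of the interval is that of Lemma 5.1, with clocks $\lfloor\text{age}/\delta\rfloor$. So the time before $B$ during which the sliced policy disagrees with $\pi_j$ is at most
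$$\varepsilon'B+A(B/\eta+2)(An_{\max}+K+1)\,\delta.$$
Choose $\delta$ so that the second term has mean at most $\varepsilon'$. The expected time before $B$ during which the sliced policy disagrees with $\pi$, outside $\mathcal C$, is then at most $(B+2)\varepsilon'$.

**Coupling.** The two systems have the same departures until a ring falls in a period of disagreement. Future rings are independent of the arrivals and of the schedule so far. So outside $\mathcal C$, such a ring occurs before $B$ with probability at most $\nu(B+2)\varepsilon'$.

The total failure probability is at most $\varepsilon/2+\varepsilon'+\nu(B+2)\varepsilon'$. This is below $\varepsilon$ for small $\varepsilon'$. ∎

*Proof of Theorem 1.3.* All policies have the same mean busy cycle length. So it suffices to compare their expected costs in one busy period. Write $\bar c_i(t)=\int_0^tc_i(s)\,ds$.

Observed at rings, the system is a Markov decision process that stops when it empties. Choosing a class $i$ job of age $t$ has expected cost $(\mu_i/\nu)\bar c_i(t)$. The state space is Borel, costs are non-negative, and each state has finitely many actions. Under these conditions, a deterministic stationary Borel policy minimizes expected total cost among all randomized history-dependent policies [14, Theorem 9.1]. Apply Proposition 5.2 to this policy.

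A busy period of length $\tau$ that serves $n$ jobs costs at most $n\max_i\bar c_i(\tau)$. The law of this bound does not depend on the policy. It has a finite second moment, because $n$ and $\tau$ have all moments and the costs are polynomially bounded.

By Cauchy–Schwarz, the expected busy period costs of the two coupled policies differ by $O(\sqrt\varepsilon)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

Attained service can help even in the regime where non-monotonicity cannot.

**Corollary 5.3.** *For all $\mu_1,\mu_2$ and $0<\lambda_2<\mu_2$, there are $\lambda_1$ and a deadline cost for which an extended index policy strictly beats LookAhead. If $\mu_1\ge\mu_2$, it strictly beats every age index policy.*

*Proof.* Rescale time so that $\mu_1=1$, and use the costs (3) with any $\alpha>0$. Modify $\mathrm{Overtake}(\alpha)$ so that it also serves the oldest class 1 job whenever at least two class 1 jobs are present.

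The modified policy is $\alpha$-guarded. It has the same $P_1$ as LookAhead, and $P_n=0$ for $n\ge2$. LookAhead has $P_2>0$, since class 2 may stay busy throughout $[-\alpha,0]$.

By (6) and Lemmas 4.2 and 4.3, the modified policy is strictly cheaper for small $\lambda_1$ and large $d$. Theorems 1.3 and 1.1 now give the two claims. ∎

## 6 Conclusion

The best index policy need not share the structure of the best policy. In the two-class problem, LookAhead is always the best age index policy when $\mu_1\ge\mu_2$. For every pair $\mu_1<\mu_2$, a non-monotone index beats it on some instance, and over all instances the improvement factor is unbounded. For polynomially bounded costs, indices that also use attained service approach the true optimum, even though job sizes are memoryless.

Two questions remain open. First, we have not identified the best age index policy when $\mu_1<\mu_2$, or how much it gains at moderate loads and deadlines. Second, our sliced policies preempt extremely often. It would be useful to know how close an index policy can come to the optimum with a bounded number of preemptions per job.
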